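# Optimal Anisotropy-Independent Kernels for (sub-)Riemannian PDE-G-CNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear layers of PDE-based group equivariant convolutional neural networks (PDE-G-CNNs) are morphological convolutions. Their kernels are powers of a left-invariant distance $d$ on the space of positions and orientations, and in practice $d$ is replaced by an explicit formula. The known guarantees for such formulas degenerate as the spatial anisotropy $\zeta$ grows.

In this paper we give an explicit approximation $\rho_*$ with $\rho_*\le d\le\sqrt2\,\rho_*$ at every point and for all metric parameters, the sub-Riemannian limit included. The factor $\sqrt2$ is optimal among approximations that are monotone in the forward coordinate, a class that contains the standard ones. Splitting the evolution time into steps recovers the exact kernel at a rate independent of the metric.

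We also sharpen the local error estimate of Bellaard et al. for the half-angle kernel. The leading term is divided by $24\zeta^4$, the remainder disappears, and the estimate becomes two-sided and valid everywhere. The new coefficients are optimal for every metric.

**Keywords:** Geometric deep learning, Morphological convolutions, PDEs, Riemannian geometry, sub-Riemannian geometry

## 1 Introduction

When an image is rotated or shifted, its segmentation ought to move along with it. Group equivariant convolutional neural networks [2] build this requirement into the architecture. In the PDE-G-CNNs of Smets et al. [3], an image is lifted to the space $\mathbb M_2$ of positions and orientations, and each layer solves evolution equations there. Dilation and erosion take over the role of pooling and activation functions.

These two equations are governed by a metric with three trainable parameters $w_1,w_2,w_3$, the costs of forward, sideways and angular motion. They are solved by morphological convolution with a power of the distance $d$. Since $d$ is expensive to compute, one uses an approximative distance $\rho$ instead. The parameters change during training, so one wants a guarantee on $\rho$ that holds for all of them.

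Bellaard, Bon, Pai, Smets and Duits [1, Thm. 1] analysed the *half-angle approximation* $\rho_b$ in terms of the *spatial anisotropy* $\zeta=w_2/w_1$. They showed that it has the eight fundamental symmetries of $d$, that globally
$$\zeta^{-1}d\le\rho_b\le\zeta d, \tag{1}$$
and that locally
$$\rho_b^2\le\Big(1+\frac{\zeta^2-1}{2w_3^2}\zeta^4\rho_b^2+\mathcal O(|\theta|^3)\Big)d^2. \tag{2}$$
For large $\zeta$ they proposed a combined approximation $\rho_{b,com}$, supported by experiments. The half-angle approximation has since been used for optimal transport [6] and for mixture models [5], where (1) is still the quoted guarantee.

The sharpest local result we know of is due to Duits, Sherry, Vis and Zavala Mondragón [4, Thm. 2]. For the logarithmic approximation $\rho_c=\|c\|$ at $\exp(c)$ they obtain
$$d^2=\rho_c^2-\tfrac1{12}\|\mathrm{ad}_c^*c\|^2+\mathcal O(\rho_c^6).$$
They state this on the similarity group. Its $SE(2)$ analogue predicts the coefficients in our replacement of (2), but it is asymptotic, with a remainder that depends on the metric.

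More is known when $\zeta=\infty$. Nilpotent approximations [7] are designed for small distances, and Sachkov [8] described the exact minimizers by elliptic functions. The Reeds–Shepp length [9], found by comparing a finite list of path types, measures the controls in the maximum norm and so is also within a factor $\sqrt2$ of the sub-Riemannian distance. These results do not cover finite $\zeta$. Estimates uniform in the metric have been studied on other groups, such as $SU(2)$ [10], for the purpose of volume doubling.

### 1.1 Contributions

Our results are collected in Theorem 1.

- We introduce a closed-form approximation $\rho_*$ whose ratio to $d$ always lies in $[1/\sqrt2,1]$. For comparison, at $\zeta=8$ the interval in (1) is $[1/8,8]$. Neither $\rho_b$ nor $\rho_{b,com}$ admits any parameter-independent bound (Remark 1).
- We prove that no approximation that is monotone in the forward coordinate has a better uniform factor.
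- We replace (2) by two-sided global inequalities with optimal coefficients and no remainder.
- We show that repeated convolution with the new kernel reaches any prescribed accuracy, in a number of steps that does not depend on the metric.

### 1.2 Outline

Section 2 fixes notation and Section 3 recalls how erosion and dilation are solved. Section 4 defines the approximations. Section 5 states the main theorem and proves its parts in separate subsections, with two computations deferred to the appendices. Section 6 concludes.

## 2 Preliminaries

**Coordinates.** We identify $\mathbb M_2$ with $SE(2)$ and write $\mathbf p=(\mathbf x,\theta)=(x,y,\theta)$ with $|\theta|\le\pi$. The product is $(\mathbf x,\theta)(\mathbf x',\theta')=(\mathbf x+\mathbf R_\theta\mathbf x',\theta+\theta')$, and the reference point is $\mathbf p_0=(0,0,0)$. The half-angle coordinates are $\theta$ and
$$\mathbf b=(b_1,b_2)=\big(x\cos\tfrac\theta2+y\sin\tfrac\theta2,\ -x\sin\tfrac\theta2+y\cos\tfrac\theta2\big).$$
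The eight *fundamental symmetries* are the sign changes of $b_1,b_2,\theta$ [1, Lem. 1].

**Metrics and distances.** The left-invariant frame
$$\mathcal A_1=\cos\theta\,\partial_x+\sin\theta\,\partial_y,\qquad \mathcal A_2=-\sin\theta\,\partial_x+\cos\theta\,\partial_y,\qquad \mathcal A_3=\partial_\theta$$
is declared orthogonal, with $\|\mathcal A_i\|=w_i>0$ and $\zeta=w_2/w_1\ge1$. We write $d(\mathbf p)$ for the distance from $\mathbf p_0$ to $\mathbf p$.

We allow $\zeta=\infty$, meaning that motion along $\mathcal A_2$ is forbidden. The distance is then the sub-Riemannian distance $d_{sr}$. One has $d\le d_{sr}$, and $d\to d_{sr}$ pointwise as $w_2\to\infty$ [11, Thm. 2].

**Normalization.** Spatial dilations are group automorphisms, and
$$d_{(w_1,w_2,w_3)}(\mathbf x,\theta)=w_3\,d_{(1,\zeta,1)}\big(\tfrac{w_1}{w_3}\mathbf x,\theta\big). \tag{3}$$
Unless the $w_i$ are displayed, we therefore take $w_1=w_3=1$. We abbreviate
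$$\eta=\zeta^{-2},\qquad\delta=1-\eta,\qquad\kappa=\sqrt{\zeta^2-1}.$$
For functions on $[0,1]$, $\|\cdot\|$ is the $L^2$ norm.

## 3 Erosion and Dilation

Fix $\alpha>1$ and let $\frac1\alpha+\frac1\beta=1$. Erosion and dilation are the equations $\partial_tW=\mp\frac1\alpha\|\nabla W\|^\alpha$ with $W(\cdot,0)=U$. Morphological convolution is defined by
$$(f_1\,\square\,f_2)(\mathbf p)=\inf_{g\in SE(2)}\{f_1(g^{-1}\mathbf p)+f_2(g)\}.$$

**Proposition 1 (Solution by kernels [1, Prop. 1]).** *For finite $\zeta$ and Lipschitz $U$, the viscosity solutions of erosion and dilation are $k_t\,\square\,U$ and $-(k_t\,\square\,(-U))$ respectively, where*
$$k_t=\frac t\beta\Big(\frac dt\Big)^\beta. \tag{4}$$

We use (4) as the definition of the exact kernel for $\zeta=\infty$ as well.

## 4 Distance Approximations

The isotropic lower bound and the half-angle approximation of [1] are
$$l=\sqrt{b_1^2+b_2^2+\theta^2},\qquad\rho_b=\sqrt{b_1^2+\zeta^2b_2^2+\theta^2}.$$
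Our starting point is the sub-Riemannian approximation
$$\rho_\infty^2:=\max\big(l^2,\ 2\pi|b_2|\big).$$
To carry it over to $1<\zeta<\infty$, put
$$R=\sqrt{\pi^2-\theta^2},\qquad D=\sqrt{\delta b_1^2+\big(\pi-\sqrt\delta\,|b_2|\big)^2},$$
and define
$$\rho_{env}^2:=l^2+\begin{cases}R^2-D^2/\delta&\text{if }D\le\delta R,\\ \zeta^2(R-D)^2&\text{if }\delta R\le D\le R,\\ 0&\text{if }D\ge R.\end{cases} \tag{5}$$
Lemma 4 explains where this formula comes from. Close to $\mathbf p_0$ a damped version of $\rho_b$ is more accurate, so we set
$$\rho_{loc}:=\frac4\kappa\operatorname{arsinh}\frac{\kappa\rho_b}4,\qquad \rho_*:=\max(\rho_{env},\rho_{loc}). \tag{6}$$
For $\zeta=1$ all three functions are defined to be $l$. For $\zeta=\infty$ we set $\rho_*=\rho_{env}=\rho_\infty$.

These definitions extend to general $w_i$ by the rule (3), which $l$ and $\rho_b$ already obey. Replacing $d$ in (4) by $\rho_b$ or $\rho_*$ gives the approximative kernels $k_{b,t}$ and $k_{*,t}$. We omit $t$ when it is the same throughout a formula.

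## 5 Main Theorem and Analysis

Call an approximation *monotone* if, for fixed $b_2$ and $\theta$, it is a nondecreasing function of $|b_1|$. All approximations in [1, Sec. 4] are monotone, as their formulas show.

**Theorem 1 (Uniform quality of approximative kernels).** *Let $\alpha>1$, $t>0$, $w_1,w_3>0$ and $1\le\zeta\le\infty$. All inequalities below hold on the whole of $\mathbb M_2$.*

1. *The kernels $k$ and $k_*$ are invariant under the eight fundamental symmetries.*

2. *One has*
$$\min(\zeta,\sqrt2)^{-\beta}\,k\le k_*\le k.$$

3. *The approximation $\rho_*$ is monotone. If a family of monotone approximations satisfies $c\,d\le\rho\le C\,d$ for all finite $\zeta$, with $c,C>0$ independent of $\zeta$, then $C/c\ge\sqrt2$.*

4. *For $\zeta<\infty$ put*
$$\varepsilon:=\frac{\zeta^2-1}{48w_3^2}\rho_b^2,\qquad\sigma:=\max\Big(1-\frac{\varepsilon}{\zeta^2},\ \frac2{3-\zeta^{-2}}\Big).$$
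*Then*
$$\sigma^{\beta/2}k\le k_b\le(1+\varepsilon)^{\beta/2}k,\qquad k_*\ge\Big(\frac\sigma{1+\varepsilon}\Big)^{\beta/2}k.$$
*For no $\zeta>1$ can the number $48$ be increased in either bound on $k_b$.*

5. *Let $k_{*,t}^{(n)}$ be the morphological convolution of $n$ copies of $k_{*,t/n}$, and let $\gamma=\min(\frac12,\frac1\alpha)$. Then*
$$(1+2n^{-\gamma})^{-\beta}k_t\le k_{*,t}^{(n)}\le k_t.$$

*Proof.* By (3) we may take $w_1=w_3=1$. By (4), inequalities between distances become inequalities between kernels on taking $\beta$-th powers.

- Part 1 is Corollary 1.
- Part 2 is Corollary 2.
- Part 3 is Corollary 4.
- Part 4 follows from Corollary 5 and Lemmas 7 and 8.
- Part 5 is Corollary 6. ∎

### 5.1 Reduction to the Orientation and Symmetry Preservation

Once the orientation along a curve is prescribed, its position solves a linear control problem. The classical minimum-energy formula for such problems lets us eliminate the position.

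An *angle path* for $\theta$ is a continuous, piecewise $C^1$ function $\phi:[0,1]\to\mathbb R$ with $\phi(1)=-\phi(0)=\Theta/2$ for some $\Theta\in\theta+2\pi\mathbb Z$. With $\mathbf n=(\cos\phi,\sin\phi)$ we write
$$E=\int_0^1\dot\phi^2,\qquad M=\int_0^1\mathbf n\mathbf n^T=\begin{pmatrix}1-\mu&m\\m&\mu\end{pmatrix},$$
so that $\mu=\int\sin^2\phi$ and $m=\int\sin\phi\cos\phi$.

**Lemma 1 (Distance via angle paths).** *For $1\le\zeta\le\infty$,*
$$d^2=\inf_\phi\big\{E+\mathbf b^T(\eta I+\delta M)^{-1}\mathbf b\big\}. \tag{7}$$
*For $\zeta=\infty$ the second term means $\inf\{\|u\|^2:\int u\,\mathbf n=\mathbf b\}$, which equals $\mathbf b^TM^{-1}\mathbf b$ if $M$ is invertible.*

*Proof.* The squared distance is the infimum of the energy of curves on $[0,1]$. Lift the orientation of such a curve to a real function running from $0$ to $\Theta$, and rotate the plane by $-\Theta/2$. The orientation becomes an angle path $\phi$, and the displacement becomes $\pm\mathbf b$.

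Write the spatial velocity as $u\mathbf n+\sqrt\eta\,v\mathbf n^\perp$, so that the energy is $E+\|u\|^2+\|v\|^2$. For fixed $\phi$ the displacement is $L(u,v)$, where $L$ is linear and
$$LL^*=M+\eta(I-M)=\eta I+\delta M.$$
The least squared norm of a solution of $L(u,v)=\pm\mathbf b$ is $\mathbf b^T(LL^*)^{-1}\mathbf b$. ∎

The *linear path* $\phi(\tau)=\theta(\tau-\frac12)$ has $E=\theta^2$, $m=0$ and $\mu=\mu_\theta:=\frac12(1-\frac{\sin\theta}\theta)$. Taylor's formula and $|\theta|\le\pi$ give
$$\theta^2/24\le\mu_\theta\le\min(\theta^2/12,\ 1/2). \tag{8}$$
Every angle path has $E\ge\theta^2$ and $\eta I\preceq\eta I+\delta M\preceq I$. Hence
$$l\le d\le\zeta l. \tag{9}$$

**Corollary 1 (Symmetries).** *Both $d$ and $\rho_*$ are invariant under the fundamental symmetries.*

*Proof.* For $\rho_*$ this is visible in the definition. For $d$ it is [1, Lem. 3]. It also follows from (7): the path $\phi(1-\tau)$ changes only the sign of $\theta$, the path $-\phi(1-\tau)$ changes only the sign of $m$, and (7) is even in $\mathbf b$. ∎

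### 5.2 Uniform Global Bounds

We first treat $\zeta=\infty$. The lower bound rests on the fact that angle paths are antiperiodic.

**Lemma 2 (Sub-Riemannian lower bound).** $\rho_\infty\le d_{sr}$.

*Proof.* Since $\phi(1)=-\phi(0)$, expansion in the basis $e^{i(2j+1)\pi\tau}$, $j\in\mathbb Z$, gives Wirtinger's inequality $\|\phi\|\le\|\dot\phi\|/\pi$. If $\int u\,\mathbf n=\mathbf b$, then
$$|b_2|=\Big|\int_0^1u\sin\phi\Big|\le\frac{\|u\|\,\|\dot\phi\|}\pi\le\frac{\|u\|^2+E}{2\pi}.$$
Thus $d_{sr}^2\ge2\pi|b_2|$. The bound $d_{sr}\ge l$ is in (9). ∎

**Lemma 3 (Sub-Riemannian upper bound).** $d_{sr}\le\sqrt2\,\rho_\infty$.

The proof constructs explicit curves and is given in Appendix A.

To pass to finite anisotropy we use an exact identity: up to a rescaling, $d^2$ is a Moreau envelope [12] of $d_{sr}^2$ in the position variable.

**Lemma 4 (From infinite to finite anisotropy).** *Let $1<\zeta<\infty$. With infima taken over $\mathbf y,\mathbf q\in\mathbb R^2$ such that $\sqrt\delta\,\mathbf y+\sqrt\eta\,\mathbf q=\mathbf x$,*
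$$d^2(\mathbf x,\theta)=\inf\{d_{sr}^2(\mathbf y,\theta)+|\mathbf q|^2\}, \tag{10}$$
$$\rho_{env}^2(\mathbf x,\theta)=\min\{\rho_\infty^2(\mathbf y,\theta)+|\mathbf q|^2\}. \tag{11}$$

*Proof.* Rotate all vectors by $-\theta/2$, so that $\mathbf x$ becomes $\mathbf b$. For a fixed angle path, the map $L'(u,\mathbf q)=\sqrt\delta\int u\,\mathbf n+\sqrt\eta\,\mathbf q$ also satisfies $L'L'^*=\eta I+\delta M$. The second term of (7) is therefore the minimum of $\|u\|^2+|\mathbf q|^2$ subject to $L'(u,\mathbf q)=\mathbf b$. Put $\mathbf y=\int u\,\mathbf n$ and minimize first over $(\phi,u)$ with $\mathbf y$ fixed. This gives (10).

For (11), eliminating $\mathbf q$ gives
$$|\mathbf y|^2+|\mathbf q|^2=|\mathbf b|^2+\zeta^2|\mathbf y-\sqrt\delta\,\mathbf b|^2.$$
Let $s(\mathbf y)$ be the distance from $\mathbf y$ to the nearer of the two centres $(0,\pm\pi)$. Then $2\pi|y_2|-|\mathbf y|^2-\theta^2=R^2-s(\mathbf y)^2$ and $s(\sqrt\delta\,\mathbf b)=D$. So we must minimize
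$$l^2+\big(R^2-s(\mathbf y)^2\big)_++\zeta^2|\mathbf y-\sqrt\delta\,\mathbf b|^2.$$
If $D\ge R$, the minimum is $l^2$.

If $D<R$, use $|\mathbf y-\sqrt\delta\,\mathbf b|\ge|s(\mathbf y)-D|$. The function $(R^2-s^2)_++\zeta^2(s-D)^2$ is minimal at $s=\min(D/\delta,R)$, where it has the value displayed in (5). This value is attained by moving from $\sqrt\delta\,\mathbf b$ radially away from the nearer centre, which remains nearest because $R\le\pi$. ∎

**Corollary 2 (Global error).** *For $1\le\zeta\le\infty$ one has $\rho_{env}\le\rho_*\le d\le\min(\zeta,\sqrt2)\,\rho_{env}$.*

*Proof.* For $\zeta=1$ use (9), and for $\zeta=\infty$ use Lemmas 2 and 3. Otherwise, insert $\rho_\infty^2\le d_{sr}^2\le2\rho_\infty^2$ into (10) and compare with (11). This gives $\rho_{env}^2\le d^2\le2\rho_{env}^2$. Also $d\le\zeta l\le\zeta\rho_{env}$. Finally, $\rho_{loc}\le d$ is proved independently in Corollary 5. ∎

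In particular, $2^{1/4}\rho_*$ is always within $19\%$ of $d$. For the PDE, the error amounts to a bounded change of the evolution time.

**Corollary 3 (Error in the erosion).** *Let $W(\cdot,t)=k_t\,\square\,U$. For all metric parameters,*
$$W(\cdot,2^{\alpha/2}t)\le k_{*,t}\,\square\,U\le W(\cdot,t).$$

*Proof.* Since $\alpha(\beta-1)=\beta$, we have $2^{-\beta/2}k_t=k_{2^{\alpha/2}t}$. Morphological convolution preserves inequalities between kernels. ∎

### 5.3 Optimality of the Uniform Factor

The obstruction is that a point can become easier to reach when it is moved forward. The constants $2\pi$ and $4\pi$ below are those of the half circle and the circle in Dido's problem, familiar from the Heisenberg group [13].

**Lemma 5 (Two nearby points).** *As $y\downarrow0$ one has $d_{sr}^2(0,y,0)\ge4\pi y-\mathcal O(y^2)$, while $d_{sr}^2(x,y,0)\le2\pi y+\mathcal O(y^2)$ for a suitable $x=x(y)$.*

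*Proof.* The controls $\phi=a\sin\pi\tau$ and $u=\pi\sin\phi$ reach a point $(x,y,0)$ with $y=\pi\mu=\pi a^2/2+\mathcal O(a^4)$. Their energy is $\pi^2a^2/2+\pi^2\mu=2\pi y+\mathcal O(y^2)$.

For the point $(0,y,0)$, Lemma 3 lets us restrict to curves of energy at most $5\pi y$. For small $y$ these have $\Theta=0$, and both $\|u\|$ and $\sup|\phi|$ are $\mathcal O(\sqrt y)$. Let $\bar\phi$ be the mean of $\phi$. Using $\int u\cos\phi=0$ and the periodic Wirtinger inequality $\|\phi-\bar\phi\|\le\|\dot\phi\|/(2\pi)$, we get
$$y=\int_0^1u(\sin\phi-\bar\phi\cos\phi)\le\|u\|\,\|\phi-\bar\phi\|+\mathcal O(y^2)\le\frac{\|u\|^2+E}{4\pi}+\mathcal O(y^2).\qquad∎$$

**Corollary 4 (Optimality of $\sqrt2$).** *Part 3 of Theorem 1 holds.*

*Proof.* For fixed $\theta$, the function $\rho_\infty^2$ is convex in $\mathbf b$. By (11), so is $\rho_{env}^2$. Being even in $b_1$, it is monotone. Since $\rho_{loc}$ is monotone, so is $\rho_*$.

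For any monotone family as in the statement,
$$c\,d(0,y,0)\le\rho(0,y,0)\le\rho(x,y,0)\le C\,d(x,y,0).$$
Let $\zeta\to\infty$, take $x=x(y)$ from Lemma 5, and let $y\downarrow0$. This gives $4\pi c^2\le2\pi C^2$. ∎

**Remark 1 (The earlier approximations are not uniform).** At $\mathbf p=(0,w_3/w_1,0)$, Lemma 3 and (3) give $d\le\sqrt{4\pi}\,w_3$, whereas $\rho_b=\zeta w_3$. The combined approximation of [1] is $\rho_{b,com}=\max(l,\min(\rho_{b,sr},\rho_b))$, where $\rho_{b,sr}(0,y,0)=\nu(w_1+w_3)\sqrt{|y|}$ for a fixed $\nu>0$. For large $w_2$ we therefore have
$$\frac{\rho_{b,com}(\mathbf p)}{d(\mathbf p)}\ge\frac{\nu(w_1+w_3)}{\sqrt{4\pi w_1w_3}},$$
which is unbounded in $w_1/w_3$.

### 5.4 Error Bounds without Remainder

Here $1<\zeta<\infty$, since for $\zeta=1$ we have $\rho_b=\rho_*=d$. In normalized units $\varepsilon=\kappa^2\rho_b^2/48$.

The idea of bounding the differential of $\rho_b$ comes from [1, Lems. 5–7]. We bound it without Taylor expansion, and then integrate the resulting differential inequality exactly.

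**Lemma 6 (Differential of $\rho_b$).** *For $\mathbf p\ne\mathbf p_0$ with $|\theta|<\pi$ one has $\|\mathrm d\rho_b\|^2\le1+\kappa^2\rho_b^2/16$.*

The proof is given in Appendix B.

**Corollary 5 (Upper bound on $\rho_b$).** $\rho_b/\sqrt{1+\varepsilon}\le\rho_{loc}\le d$.

*Proof.* The values of $\rho_b$ at $\theta=\pm\pi$ agree, so $\rho_b$ and $\rho_{loc}$ are locally Lipschitz on $\mathbb M_2$. The derivative of $\rho_{loc}$ with respect to $\rho_b$ is
$$(1+\kappa^2\rho_b^2/16)^{-1/2}=(1+3\varepsilon)^{-1/2}.$$
By Lemma 6, $\|\mathrm d\rho_{loc}\|\le1$ almost everywhere. Thus $\rho_{loc}$ is $1$-Lipschitz, and it vanishes at $\mathbf p_0$, so $\rho_{loc}\le d$.

The derivative of $\rho_b/\sqrt{1+\varepsilon}$ with respect to $\rho_b$ is $(1+\varepsilon)^{-3/2}\le(1+3\varepsilon)^{-1/2}$. This gives the first inequality. ∎

**Lemma 7 (Lower bounds on $\rho_b$).** *One has*
$$d^2\le(1+\delta\mu_\theta)\rho_b^2\qquad\text{and}\qquad(1-\eta\varepsilon)d^2\le\rho_b^2. \tag{12}$$
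*In particular $\sigma d^2\le\rho_b^2$, because $\mu_\theta\le\frac12$.*

*Proof.* Run the linear path in total time $\lambda\in(0,1]$, and spend the remaining time at $\phi=0$. Then $E=\theta^2/\lambda$, $m=0$ and $\mu=\lambda\mu_\theta$, so (7) gives
$$d^2\le\frac{\theta^2}\lambda+\frac{b_1^2}{1-\delta\lambda\mu_\theta}+\frac{\zeta^2b_2^2}{1+\kappa^2\lambda\mu_\theta}. \tag{13}$$
The choice $\lambda=1/(1+\delta\mu_\theta)$ proves the first inequality.

The choice $\lambda=1$ gives $d^2\le\rho_b^2+N$ with $N=\delta\mu_\theta b_1^2/(1-\delta\mu_\theta)$. If $b_1\theta=0$, then $N=0$ and we are done. Otherwise
$$1-\frac{\rho_b^2}{d^2}\le\frac N{\rho_b^2+N}\le\frac{\delta\mu_\theta b_1^2}{b_1^2+(1-\mu_\theta)\theta^2}\le\frac{\delta\rho_b^2}{\theta^2}\cdot\frac{\mu_\theta}{(1+\sqrt{1-\mu_\theta})^2}.$$
The last step uses the Cauchy–Schwarz inequality
$$\big(b_1^2+(1-\mu_\theta)\theta^2\big)(\theta^2+b_1^2)\ge b_1^2\theta^2\big(1+\sqrt{1-\mu_\theta}\big)^2.$$

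Since $\eta\varepsilon=\delta\rho_b^2/48$, it remains to bound $\mu_\theta/(1+\sqrt{1-\mu_\theta})^2$ by $z:=\theta^2/48<\frac14$. This is equivalent to $\mu_\theta\le4z/(1+z)^2$. Taylor's formula gives
$$\mu_\theta\le4z\big(1-\tfrac{12}5z+\tfrac{96}{35}z^2\big)\le4z(1-2z+3z^2-4z^3)\le\frac{4z}{(1+z)^2}.\qquad∎$$

**Lemma 8 (Sharpness).** *As $a\downarrow0$,*

- *$\rho_b^2/d^2=1+\varepsilon+\mathcal O(a^4)$ at $(b_1,b_2,\theta)=(0,a/\zeta,a)$;*
- *$\rho_b^2/d^2=1-\eta\varepsilon+\mathcal O(a^4)$ at $(b_1,b_2,\theta)=(a,0,a)$.*

*Proof.* At both points $\rho_b^2=2a^2$ and $\varepsilon=\kappa^2a^2/24$. Corollary 5 and Lemma 7 supply one inequality in each claim. At the first point, (13) with $\lambda=1$ gives the other: $d^2\le2a^2-\kappa^2a^4/12+\mathcal O(a^6)$.

At the second point, paths with $\Theta\ne a$ have $E\ge\pi^2$ and can be ignored. Write any other path as the linear path plus a function $f$ vanishing at both ends, and let $H=\|\dot f\|\ge\|f\|$. Then $E=a^2+H^2$ and $\sqrt{\mu_a}\le\sqrt\mu+H$. The second term of (7) is at least $a^2/(1-\delta\mu)\ge a^2+\delta a^2\mu$. By Cauchy–Schwarz,
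$$H^2+\delta a^2\mu\ge\frac{\delta a^2\mu_a}{1+\delta a^2}.$$
Hence $d^2\ge2a^2+\delta a^4/12-\mathcal O(a^6)$. ∎

### 5.5 Time Splitting

A single monotone kernel cannot beat the factor $\sqrt2$, but a composition of them can.

**Lemma 9 (Approximate triangle inequality).** *For $1\le\zeta\le\infty$ and $g=g_1\cdots g_n$,*
$$d(g)\le\sum_i\rho_*(g_i)+2\Big(\sum_i\rho_*(g_i)^2\Big)^{1/2}.$$

*Proof.* The case $\zeta=1$ is the triangle inequality.

Let $\zeta=\infty$. Put $\ell_i=\rho_\infty(g_i)$, $L_1=\sum\ell_i$ and $L_2=(\sum\ell_i^2)^{1/2}$. If $L_2\ge\pi$, then (14) in Appendix A gives $d_{sr}(g)\le|\mathbf x|+\pi\le L_1+L_2$.

If $L_2<\pi$, let $g_i'$ be $g_i$ with its coordinate $b_2$ set to zero, and let $g'=g_1'\cdots g_n'$. Letting $\zeta\to\infty$ in the first inequality of (12) and using (8) gives $d_{sr}(g_i')\le\ell_i+\ell_i^3/24$. Moreover $g'^{-1}g$ is a translation by a vector $\xi$ with
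$$|\xi|\le\sum_i|b_2(g_i)|\le\frac{L_2^2}{2\pi}<2\pi.$$
By Lemma 3 this translation costs at most $\sqrt{4\pi|\xi|}\le\sqrt2L_2$. Therefore
$$d_{sr}(g)\le L_1+\big(\tfrac{\pi^2}{24}+\sqrt2\big)L_2\le L_1+2L_2.$$

For $1<\zeta<\infty$, choose minimizers $(\mathbf y_i,\mathbf q_i)$ in (11) for each $g_i$. Define $L_1,L_2$ from $\ell_i=\rho_\infty(\mathbf y_i,\theta_i)$, and let $(\mathbf y,\theta)=\prod_i(\mathbf y_i,\theta_i)$. For fixed angles the group product is linear in the positions. Hence $g=(\sqrt\delta\,\mathbf y+\sqrt\eta\,\mathbf q,\theta)$ with $|\mathbf q|\le\sum|\mathbf q_i|$. By (10), the previous case and the triangle inequality in $\mathbb R^2$,
$$d(g)\le\Big|\big(L_1+2L_2,\textstyle\sum_i|\mathbf q_i|\big)\Big|\le\displaystyle\sum_i\rho_{env}(g_i)+2L_2.$$
Finally, $\ell_i\le\rho_{env}(g_i)\le\rho_*(g_i)$. ∎

**Corollary 6 (Uniform convergence).** *Part 5 of Theorem 1 holds.*

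*Proof.* By definition, $k_{*,t}^{(n)}(g)$ is the infimum of $\frac t\beta(\Lambda/t)^\beta$ over factorizations $g=g_1\cdots g_n$, where $\Lambda^\beta=n^{\beta-1}\sum\rho_*(g_i)^\beta$.

Cutting a minimizing geodesic into $n$ equal pieces gives $\Lambda\le d(g)$, because $\rho_*\le d$. For any factorization, comparison of $\ell^p$ norms gives $\sum\rho_*(g_i)\le\Lambda$ and $(\sum\rho_*(g_i)^2)^{1/2}\le n^{-\gamma}\Lambda$. So $d(g)\le(1+2n^{-\gamma})\Lambda$ by Lemma 9. ∎

## 6 Conclusion

The loss of accuracy at high anisotropy is avoidable. The explicit formula (6) approximates the distance within a factor $\sqrt2$ for all metric parameters, and no monotone formula has a better uniform factor. For the half-angle kernel, the error estimate now holds globally with optimal leading coefficients.

We do not claim that the constant $2/(3-\zeta^{-2})$ or the time-splitting rate is optimal. The results concern the continuous kernels, and we have not tested their effect on trained networks.

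## Appendix A: Proof of Lemma 3

We must show that $d_{sr}^2\le\max(2l^2,4\pi|b_2|)$. By Corollary 1 we may assume $b_1,b_2,\theta\ge0$. Write $\mathbf b=r(\cos\psi,\sin\psi)$ with $0\le\psi\le\pi/2$, taking $\psi=0$ if $r=0$.

As in [1, Lem. 4], one can turn from $-\theta/2$ to $\psi$, drive straight, and turn to $\theta/2$. This gives
$$d_{sr}\le r+\max(\theta,2\psi)\le r+\pi. \tag{14}$$
If $2\psi\le\theta$, then $d_{sr}\le r+\theta\le\sqrt2\,l$. From now on assume $2\psi>\theta$.

### A.1 Distant points: $r\ge\frac{4\pi}9\sin\psi$

It suffices to prove
$$d_{sr}\le r+K,\qquad K:=2.6\sin\psi. \tag{15}$$
Indeed, with $X=r/\sin\psi$, the lemma then follows from $(X+2.6)^2\le\max(2X^2,4\pi X)$. For $X\ge2\pi$ this holds because $2.6<2\pi(\sqrt2-1)$. On $[4\pi/9,2\pi]$ the convex function $(X+2.6)^2-4\pi X$ is negative at both endpoints, hence throughout.

If $\psi\le1.2$, then $2\psi/\sin\psi\le2.4/\sin1.2<2.6$, and (14) gives (15).

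Now let $1.2\le\psi\le\pi/2$. Take an angle path that rises from $-\theta/2$ to $\psi$, rests there, and descends to $\theta/2$. During the two turns, $\chi=\psi-\phi$ sweeps the intervals $[0,\chi_\pm]$, where $\chi_\pm=\psi\pm\theta/2$. Let the path spend time $\lambda\omega(\chi)\,\mathrm d\chi$ on each increment, for a constant $\lambda>0$ and a positive step function $\omega$.

With $\langle f\rangle=\int_0^{\chi_+}f+\int_0^{\chi_-}f$, define
$$T=\langle\omega\rangle,\quad P=\langle1/\omega\rangle,\quad A=\langle\omega\sin^2\chi\rangle,\quad B=\langle\omega\sin\chi\cos\chi\rangle.$$
The path exists if $\lambda T\le1$, and then $E=P/\lambda$. In the frame whose first axis points along $\mathbf b$, the matrix $M$ has diagonal entries $1-\lambda A$ and $\lambda A$, and off-diagonal entry $-\lambda B$. Thus (7) gives
$$d_{sr}^2\le\frac P\lambda+\frac{r^2}{1-\lambda(A+B^2/A)}.$$

Suppose a number $c$ satisfies
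$$A+B^2/A\le c,\qquad T\le1.53\,c,\qquad cP\le K^2. \tag{16}$$
Take $\lambda=K/(c(r+K))$. Since $r/K\ge4\pi/23.4>0.53$, we have $\lambda T\le1$. We obtain $d_{sr}^2\le K(r+K)+r(r+K)$, which is (15).

It remains to choose $\omega$ and $c$. The functions $\psi\pm\frac12\sin2\psi$ are nondecreasing, so
$$A_0:=\langle\sin^2\chi\rangle=\psi-\tfrac12\sin2\psi\cos\theta\in[0.86,\ \pi/2].$$

- **If $\chi_-\le\pi/6$,** take $\omega=1$ and $c=2.1$. Then $A=A_0$ and $0\le B=\frac12(\sin^2\chi_++\sin^2\chi_-)\le\frac58$, so $A+B^2/A<2.03$. Also $T=2\psi\le\pi<1.53c$ and $cP=4.2\psi$.

- **If $\chi_->\pi/6$,** take $\omega=\frac32$ on $[0,\pi/6]$, $\omega=1$ elsewhere, and $c=2.4$. Then $A=A_0+\frac\pi{12}-\frac{\sqrt3}8\in[0.9,1.617]$ and $0\le B\le\frac98$. The convex function $A+81/(64A)$ is below $2.4$ at both ends of this interval. Also $T=2\psi+\frac\pi6\le\frac{7\pi}6<1.53c$ and $cP=2.4(2\psi-\frac\pi9)$.

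In both cases $cP$ is affine in $\psi$, at most $5.04$ at $\psi=1.2$, and at most $6.71$ at $\psi=\pi/2$. The function $K^2=6.76\sin^2\psi$ is concave on this interval. It exceeds $5.8$ at $\psi=1.2$ and equals $6.76$ at $\psi=\pi/2$. So (16) holds.

### A.2 Nearby points: $r<\frac{4\pi}9\sin\psi$

Write $b_2=\pi a^2$ with $a>0$. From $r^2<\frac{4\pi}9b_2$ we get $\sin\psi=b_2/r>\frac32a$. Hence
$$a<\tfrac23,\qquad\psi>\tfrac32a.$$

**If $\theta\ge4a$,** then $b_2\le\pi\theta^2/16$. The linear path and (8) give
$$d_{sr}^2\le\theta^2+2b_1^2+\frac{24b_2^2}{\theta^2}\le\Big(1+\frac{24\pi^2}{256}\Big)\theta^2+2b_1^2\le2l^2.$$

**If $\theta<4a$,** let $f(\tau)=a(1-\cos2\pi\tau)$ on $[0,1]$, extended by $f(\tau+1)=-f(\tau)$. Choose $\tau_0\in[0,\frac12]$ with $f(\tau_0)=\theta/2$. Then $\phi(\tau)=f(\tau-\tau_0)$ is an angle path for $\theta$, and its $E$ and $\mu$ do not depend on $\tau_0$.

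We have $\int_0^1e^{2if}=Je^{2ia}$, where $J=\int_0^1\cos(2a\cos2\pi\tau)\,\mathrm d\tau$. Therefore
$$E=2\pi^2a^2=2\pi b_2,\qquad\mu=\tfrac12(1-J\cos2a),\qquad0\le m\le m_0:=\tfrac12J\sin2a.$$
For the last claim, note that $m=m_0-2\int_0^{\tau_0}\sin f\cos f$, and that on $[0,1]$ the integrand is nonnegative and symmetric about $\frac12$.

The Taylor bounds for the cosine give
$$2\cos a-1\le1-a^2+\tfrac{a^4}4-\tfrac{a^6}{36}\le J\le1-a^2+\tfrac{a^4}4. \tag{17}$$
It follows that
$$m_0\sin\tfrac{3a}2-\mu\cos\tfrac{3a}2=\tfrac12\cos\tfrac a2\,(J-2\cos a+1)\ge0,$$
so $b_1/b_2=\cot\psi\le\cot\frac{3a}2\le m_0/\mu$. Thus $b_1$ and $mb_2/\mu$ both lie in $[0,m_0b_2/\mu]$, and
$$\mathbf b^TM^{-1}\mathbf b=\frac{b_2^2}\mu+\frac{(b_1-mb_2/\mu)^2}{1-\mu-m^2/\mu}\le\frac{b_2^2}\mu+\frac{(m_0b_2/\mu)^2}{1-\mu-m_0^2/\mu}=2b_2^2\,\frac{1+J\cos2a}{1-J^2}.$$

By (17) we have $J>\frac12$, hence $2J\ge\frac23(1+J)$, and also $1-J\ge a^2(1-a^2/4)$. Using $\sin^2a\ge\frac38a^2$ we find
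$$1+J\cos2a=1+J-2J\sin^2a\le(1+J)\Big(1-\frac{a^2}4\Big)\le\frac{1-J^2}{a^2}.$$
So $\mathbf b^TM^{-1}\mathbf b\le2b_2^2/a^2=2\pi b_2$, and (7) gives $d_{sr}^2\le4\pi b_2$. ∎

## Appendix B: Proof of Lemma 6

Put $h=\theta/2$. Differentiating the half-angle coordinates gives
$$\mathcal A_1\mathbf b=(\cos h,\sin h),\qquad\mathcal A_2\mathbf b=(-\sin h,\cos h),\qquad\mathcal A_3\mathbf b=\tfrac12(b_2,-b_1).$$
Hence
$$\rho_b^2\|\mathrm d\rho_b\|^2=(b_1\cos h+\zeta^2b_2\sin h)^2+\eta(\zeta^2b_2\cos h-b_1\sin h)^2+\big(\theta-\tfrac12\kappa^2b_1b_2\big)^2.$$
With $X=b_1/\zeta$ and $Y=\zeta b_2$, the right-hand side equals $\rho_b^2+\kappa^2Q$, where
$$Q=(Y^2-X^2)\sin^2h-2(h-\sin h\cos h)XY+\tfrac14(b_1^2-X^2)Y^2.$$
We must show that $Q\le\rho_b^4/16$.

Since $X^2\le b_1^2$, we have $(b_1^2+Z)^2\ge4X^2Z$ for every real $Z$. Taking $Z=\theta^2-Y^2$ gives
$$\rho_b^4=4(b_1^2+\theta^2)Y^2+(b_1^2+\theta^2-Y^2)^2\ge4(b_1^2+\theta^2)Y^2+4X^2(\theta^2-Y^2).$$
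Consequently
$$\tfrac1{16}\rho_b^4-Q\ge(h^2+\sin^2h)X^2+2(h-\sin h\cos h)XY+(h^2-\sin^2h)Y^2.$$
This quadratic form has nonnegative diagonal entries, and its determinant is
$$F(h)=h^4-h^2+h\sin2h-\sin^2h.$$
The function $F$ is even, $F(0)=0$, and $F'(h)=4h(h^2-\sin^2h)\ge0$ for $h\ge0$. So the form is nonnegative. ∎
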